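# Compression schemes for concept classes induced by discrete graphical models with hidden variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The sample compression conjecture predicts that a concept class of VC dimension $d$ has a compression scheme of size $O(d)$. We study it for classes induced by discrete undirected graphical models with any number of hidden variables. Let $D$ be the dimension of the family of observed distributions. We prove that $D\le d=O(D\log 2D)$, however many parameters the model has, and we construct a scheme that keeps an ordered list of at most $8(D+1)$ labelled examples. Thus the ordered form of the conjecture holds for all these classes. For unordered schemes without side information, we obtain size $O(d\sqrt{\log d})$ for every model, and $O(d\log\log d)$ when the number of parameters is within a polylogarithmic factor of $D$. For sufficiently long hidden Markov chains with at least six states, we determine the order of $d$ and obtain the optimal unordered size $\Theta(d)$.

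**KEYWORDS**

Discrete graphical models; hidden variables; effective dimension; VC dimension; sample compression schemes

## 1. Introduction

A classifier that can be rebuilt from a few training examples generalizes well. Littlestone and Warmuth (1986) formalized this principle through sample compression schemes. Floyd and Warmuth (1995) and Warmuth (2003) conjectured that $O(d)$ examples suffice for every class of Vapnik–Chervonenkis (VC) dimension $d$. Two conventions are in use. In the stricter one the retained examples form a set. In the other they form a sequence chosen by the compressor (Ben-David & Litman, 1998; Shalev-Shwartz & Ben-David, 2014, Chapter 30). We call schemes of the second kind *ordered*.

For arbitrary classes, Moran and Yehudayoff (2016) obtained size $2^{O(d)}$, and Cai et al. (2026) reduced this to $\widetilde O(d^2)$. Moran et al. (2015) obtained $O(d2^d\log\log|\mathcal C|)$ for a finite class $\mathcal C$. Size $d$ is attainable for maximum classes (Floyd & Warmuth, 1995) and for oriented matroids (Marc, 2022).

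Luo and Li (2023) asked whether the conjecture holds for classes induced by discrete undirected graphical models (UGMs). They used the defining equations of the model to treat three types of graphs. When all variables are observed, the concepts are halfspaces in a space whose dimension, for an incomplete graph, is exactly $d$ (Li & Yang, 2018). Marc's theorem therefore applies.

Hidden variables destroy this linear structure. Even a hidden Markov chain can require exponentially many dimensions for a representation by halfspaces (Remark 3.2). The usual tools for nonlinear families count parameters, both for VC dimension (Goldberg & Jerrum, 1995; Khavari & Rabusseau, 2021) and for compression with side information (Johnson & Laskowski, 2010). However, the number $W$ of parameters can be arbitrarily larger than $d$. In model selection, $W$ is replaced by the *effective dimension* $D$ of the family of observed distributions (Geiger et al., 1996).

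We show that $D$ also controls VC dimension and compression. The first three results below hold for every graph, every choice of hidden vertices and all finite state spaces.

- The VC dimension satisfies $D\le d=O(D\log 2D)$ (Theorem 3.3).
- There is an ordered labelled scheme of size $8(D+1)\le 8(d+1)$ (Theorem 3.3).
- There is an unordered labelled scheme of size $O(d\sqrt{\log 2d})$. The size falls to $O(d\log\log d)$ when $W\le d(\log d)^{O(1)}$ (Theorem 3.8).
- A hidden Markov chain with $n$ binary observations and $r$ states, where $6\le r\le2^{\sqrt n}$, has $d=\Theta(nr^2\log n)$ and satisfies the conjecture in its stricter form (Theorem 3.11).

Two ideas drive the proofs. First, all but $D+1$ parameters can be frozen if the remaining ones are allowed to be complex. Second, $O(d)$ examples and $O(d)$ bits can halve the logarithm of the length of a list of candidate concepts.

Section 2 fixes notation and recalls the results we use. Section 3 constructs the schemes and proves the lower bounds. Section 4 states what remains open.

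## 2. Preliminaries

Logarithms are to base 2. Implied constants are absolute unless indicated otherwise.

### 2.1. Discrete UGMs with hidden variables

Let $G$ be an undirected graph whose vertices are observed variables $X_1,\dots,X_n$, $n\ge1$, and finitely many hidden variables with finite state spaces. The variable $X_i$ takes $k_i\ge2$ values. Write $\mathcal X$ for the set of observed configurations, $N=|\mathcal X|$, and $\kappa_G$ for the set of maximal cliques.

Each $K\in\kappa_G$ carries a positive table $\psi_K$, indexed by the configurations of $K$. Collect all table entries in $\theta\in\mathbb R_{>0}^W$, and put

$$u_x(\theta)=\sum_y\prod_{K\in\kappa_G}\psi_K\big((x,y)_K\big),\qquad P_\theta(x)=\frac{u_x(\theta)}{\sum_{x'}u_{x'}(\theta)},$$

where $y$ runs over the hidden configurations. The model is $\mathscr P^+=\{P_\theta\}$. Each $u_x$ has degree $|\kappa_G|$, and has degree at most one in each coordinate of $\theta$. Rescaling one table rescales the vector $u=(u_x)_{x\in\mathcal X}$.

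### 2.2. Algebraic geometry of the model

The *effective dimension* $D$ is the maximal rank of the Jacobian of $\theta\mapsto P_\theta$. Because of the rescaling direction, the maximal rank of the Jacobian of $u$ is

$$\rho=D+1.$$

Minors are polynomials, so this is also the maximal rank over $\mathbb C^W$. We use two classical facts.

**(F1)** If a complex polynomial map has maximal Jacobian rank $j$, then the Euclidean closure of its image is an irreducible algebraic variety of dimension $j$. In particular, any $j+1$ of its components satisfy a nonzero polynomial relation (see Mumford, 1976). If the map has real coefficients, the relation can be taken real.

**(F2)** The common zero set in $\mathbb R^p$ of polynomials of degree at most $\delta$, where $\delta\ge1$, has at most $(2\delta)^p$ connected components (Milnor, 1964).

### 2.3. Concept classes, VC dimension, sample compression schemes

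The induced class $\mathcal C$ consists of the functions $x\mapsto\mathbf 1[P(x)\ge Q(x)]$ with $P,Q\in\mathscr P^+$. Its VC dimension $d$ is the largest size of a set that it shatters, that is, on which it realizes every labelling.

A *sample* is a set of pairs $(x,b)\in\mathcal X\times\{0,1\}$ with distinct first coordinates. It is *realizable* if some concept is consistent with it. A *labelled scheme of size $k$* maps every realizable sample $S$ to a subset of at most $k$ examples. From this subset alone, a fixed reconstruction function produces a hypothesis consistent with $S$. An *ordered* labelled scheme keeps a sequence of at most $k$ distinct examples instead. Hypotheses need not belong to $\mathcal C$.

The following facts hold for any class of VC dimension at most $d$, where $d\ge1$.

**(F3)** For every distribution on a realizable sample there is a subsample of size $O(d)$ such that every concept consistent with it has error at most $1/4$ (Blumer et al., 1989).

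**(F4)** For every distribution on $\mathcal X$ and $0<\varepsilon\le1$, there is a subclass of at most $e(d+1)(2e/\varepsilon)^d$ concepts such that each concept disagrees with one of them with probability at most $\varepsilon$ (Haussler, 1995).

**Lemma 2.1:** *(i) We have $\log N\le D\le d$.*

*(ii) Every concept has the form $\mathbf 1[F>0]$, where $F=u(\theta)-u(\theta')$ has no zero coordinate. Conversely, every function $\mathbf 1[u(\theta)>u(\theta')]$ belongs to $\mathcal C\cup\{0\}$.*

**Proof:** (i) Assign each observed variable to a clique containing it. Taking the tables to be products of univariate factors gives a smooth parametrization of the positive product distributions. Hence $D\ge\sum_i(k_i-1)\ge\log N$.

Next choose $\theta^0$ and a set $A$ of $D$ points such that $\theta\mapsto P_\theta|_A$ is a submersion at $\theta^0$. The vectors $(P_\theta-P_{\theta^0})|_A$ fill a neighbourhood of zero, so $A$ is shattered.

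(ii) For the first assertion, rescale so that $u(\theta)=P$ and $u(\theta')=(1-\eta)Q$ with $\eta>0$ small.

For the converse, enlarge $u(\theta')$ by a factor slightly above one. This removes the zeros of $F=u(\theta)-u(\theta')$ without changing its positive set. If $F$ has constant sign, the claim is immediate. Otherwise consider positive weights $w(x)=\prod_iw_i(x_i)$. They form a connected set and can concentrate at any point, so one of them satisfies $\sum_xw(x)F_x=0$. Absorb $w$ into both sets of tables. The two resulting vectors have equal total mass, so the difference of their normalizations has the signs of $F$. ∎

## 3. Labelled sample compression schemes

We first reduce each sample to a few examples and a list of candidate hypotheses. We then show two ways of identifying a correct candidate.

### 3.1. Ordered schemes for general discrete UGMs

A *$(q,M)$-list system* assigns to each sample $T$ with $|T|\le q$ a set $\mathcal H_T$ of at most $M$ hypotheses. We require that every realizable sample $S$ contain such a $T$ for which some member of $\mathcal H_T$ is consistent with $S$.

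The next lemma adapts a standard argument for counting sign conditions (Basu et al., 1996).

**Lemma 3.1:** *Let $Z\subseteq\mathbb R^p$ be defined by polynomial equations of degree at most $\delta$. Let $f_x$, $x\in\mathcal X$, be polynomials of degree at most $\delta$, any $q+1$ of which satisfy a nonzero polynomial relation. Suppose that each concept equals $\mathbf 1[f(z)>0]$ for some $z\in Z$ at which no $f_x$ vanishes. Then there is a $(q,(2\delta)^p)$-list system whose hypotheses have the form $\mathbf 1[f(z)>0]$ with $z\in Z$.*

**Proof:** Fix a witness $z$ for each concept, and a relation for each set $A$ of $q+1$ indices. Choose $\varepsilon_x>0$ smaller than $|f_x(z)|$ at all witnesses. Choose these numbers generically, so that no vector $(\pm\varepsilon_x)_{x\in A}$ satisfies the relation for $A$. For a sample $T$ put

$$Z_T=\{z\in Z:(2b-1)f_x(z)=\varepsilon_x\text{ for all }(x,b)\in T\}.$$

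This set is empty if $|T|>q$. Select one point $z$ in each of its components, and let $\mathcal H_T$ consist of the functions $\mathbf 1[f(z)>0]$. Fact (F2) bounds $|\mathcal H_T|$.

For a realizable sample $S$, the set

$$\Omega=\{z\in Z:(2b-1)f_x(z)\ge\varepsilon_x\text{ for all }(x,b)\in S\}$$

is nonempty. Choose $z_0\in\Omega$ for which the set $T\subseteq S$ of tight inequalities is as large as possible. At every point of $\Omega\cap Z_T$ the other inequalities are strict. Thus $\Omega\cap Z_T$ is both open and closed in $Z_T$, and it contains the whole component of $z_0$. The hypothesis selected from that component is consistent with $S$. ∎

**Lemma 3.2:** *Let $\delta=\max\{3,|\kappa_G|\}$. The class $\mathcal C$ has*

*(a) a $(4\rho,(2\rho)^{4\rho})$-list system;*

*(b) a $(2\rho,(2\delta)^{4W})$-list system whose lists lie in $\mathcal C\cup\{0\}$.*

**Proof:** (a) Choose $\theta^0$ and $\rho$ coordinates whose columns in the Jacobian of $u$ at $\theta^0$ are independent. Freeze the other coordinates at their values in $\theta^0$, and let the chosen ones range over $\mathbb C$. This gives a polynomial map $\varphi:\mathbb C^\rho\to\mathbb C^{\mathcal X}$. It has degree at most one in each variable, hence total degree at most $\rho$.

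By (F1), the closures of the images of $\varphi$ and $u$ are irreducible varieties of dimension $\rho$. One contains the other, so they coincide. Therefore every $u(\theta)$ is a limit of values of $\varphi$. Set

$$f(z,z')=\operatorname{Re}\big(\varphi(z)-\varphi(z')\big).$$

Strict signs survive approximation, so Lemma 2.1(ii) shows that each concept is the sign pattern of a value of $f$ with no zero coordinate. The components of $f$ have degree at most $\rho$ in $4\rho$ real variables, and any $4\rho+1$ of them are algebraically dependent. Apply Lemma 3.1 with $Z=\mathbb R^{4\rho}$.

(b) Define $Z\subseteq\mathbb R^{4W}$ by $\theta_i\xi_i^2=\theta'_i(\xi'_i)^2=1$ for all $i$. Its projection to $(\theta,\theta')$ is the positive orthant. The map $f=u(\theta)-u(\theta')$ has Jacobian rank at most $2\rho$. Apply (F1), Lemma 3.1 and Lemma 2.1(ii). ∎

Put $p=4\rho\ge8$ and use the system in (a). For a sample $U$ of size $2p$, the number of pairs $(T,h)$ with $T\subseteq U$, $|T|\le p$ and $h\in\mathcal H_T$ is at most

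$$4^p(p/2)^p=2^pp^p\le p!\,p^p\le(2p)!.$$

For each $U$, fix a surjection from its orderings onto these pairs.

**The Algorithm for Constructing an Ordered Scheme.**

- *Compression.* If $|S|<2p$, output $S$ in any order. Otherwise find $T\subseteq S$ and $h\in\mathcal H_T$ consistent with $S$. Extend $T$ to $U\subseteq S$ of size $2p$, and output an ordering of $U$ that is mapped to $(T,h)$.
- *Reconstruction.* Given fewer than $2p$ examples, use their labels and predict 0 elsewhere. Given $2p$ examples, read $(T,h)$ from their order and return $h$.

**Theorem 3.3:** *For every discrete UGM with hidden variables,*

$$D\le d=O(D\log 2D),$$

*and $\mathcal C$ has an ordered labelled compression scheme of size $8(D+1)\le8(d+1)$.*

**Proof:** The algorithm is correct by Lemma 3.2(a), and $D\le d$ by Lemma 2.1. Applying any $(q,M)$-list system to the labellings of a shattered set gives

$$2^d\le M\sum_{j\le q}2^j\binom dj\le M\,8^q\sum_j4^{-j}\binom dj=M\,8^q(5/4)^d.$$

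Hence

$$d\le5q+2\log M.\tag{1}$$

Lemma 3.2(a) now gives the upper bound on $d$. ∎

The minimum distance estimate from $m$ independent observations has expected total variation error $O(\sqrt{v/m})$ on a model, where $v$ is the VC dimension of its sets $\{P>Q\}$ (Devroye & Lugosi, 2001). These sets are the complements of our concepts, so $v=d$.

**Corollary 3.4:** *Every $P\in\mathscr P^+$ can be estimated with expected total variation error at most $\varepsilon$ from $O(D\log(2D)/\varepsilon^2)$ observations, whatever the number and cardinalities of the hidden variables.*

### 3.2. Unordered schemes for general discrete UGMs

The order of the examples carried $O(D\log 2D)$ bits, which must now be conveyed by a set. Lemmas 3.5 and 3.6 and Proposition 3.7 apply to arbitrary concept classes on $\mathcal X$.

A *decoder* $\Phi$ maps a sample $T$ and a binary string $w$ to a hypothesis. The pair $(T,w)$ *describes* $S$ if $T\subseteq S$ and $\Phi(T,w)$ is consistent with $S$. Strings are concatenated in a self-delimiting way, at a constant-factor cost.

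On finite domains, side information can be removed at a cost proportional to its length (*Refuting the RTD, NCTD, and stable sample compression conjectures*, 2026, Lemma 50). We need a version in which one example from a large sample pays for many bits.

**Lemma 3.5:** *Let $s\ge\log N$ and $a\ge1$. Suppose that, for some decoder, every realizable sample $S$ has a description with $|T|\le as$ and $|w|\le as\log(2+|S|/s)$. Then there is a labelled scheme of size $O_a(s)$.*

**Proof:** Let $r=\lceil a's\rceil$, with $a'$ sufficiently large in terms of $a$. Then $r\ge\log N+2$. Moreover, whenever $K=|S|/r>64$, the description satisfies $|T|\le r$ and $|w|\le(r/8)\log K$.

Independently for each sample $U$, choose a uniform subset $T_U\subseteq U$ and a string $w_U$ with $\Pr[w_U=w]=2^{-2|w|-1}$. Reconstruct $U$ as $\Phi(T_U,w_U)$, corrected to agree with the labels in $U$. A sample of size at most $64r$ can be kept whole.

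For a larger sample $S$ with description $(T,w)$, consider the sets $U$ obtained by adding $r$ examples of $S\setminus T$ to $T$. There are at least $(K/2)^r$ of them. Each satisfies $(T_U,w_U)=(T,w)$ with probability at least $2^{-2r-1}K^{-r/4}$. The expected number of successes is at least

$$\tfrac12(K/8)^rK^{-r/4}\ge\tfrac12K^{r/4}\ge2N.$$

By independence, all fail with probability at most $e^{-2N}$. There are only $3^N$ samples, so some choice of the reconstruction function works for all of them. ∎

The next lemma shortens a list. Either the sample contains many points that reveal much about the target, or a small cover of the list is accurate on nearly all of the sample. Moran et al. (2015) also use (F4) recursively, with a cost exponential in $d$.

**Lemma 3.6:** *Let $d\ge\log N$ and $m\ge1$ be integers, and let $\tau=\log(2+m/d)$. Let $\mathcal H$ have VC dimension at most $d$ and at most $2^{d\lambda}$ members, where $\lambda\ge4(\tau+5)$. One can assign to each set $B\subseteq\mathcal X$ and string $w$ a subclass $\mathcal H(B,w)\subseteq\mathcal H$ of size at most $2^{d\lambda/2}$ with the following property.*

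*For every $c\in\mathcal H$ and every $m$-set $A\subseteq\mathcal X$, there are $B\subseteq A$ and $w$, with $|B|,|w|=O(d)$, such that some member of $\mathcal H(B,w)$ agrees with $c$ on $A\setminus B$.*

**Proof:** It suffices to find, for each distribution on pairs $(c,A)$, an assignment that works with probability at least $1/8$. Indeed, apply this repeatedly to the uniform distribution on the pairs not yet served. There are at most $4^N$ pairs and $4^N(7/8)^{11N}<1$, so $11N$ assignments serve them all. Naming one of these adds $O(d)$ bits.

Fix a distribution, and put $t=\lambda/4$ and $k=128d$.

*Step 1: a sequence of messages.* We generate random messages in $\mathcal X\cup\{*\}$. For a history $\pi$ of messages having positive probability, set

$$p_\pi(x)=\Pr[x\in A\mid\pi],\qquad p_\pi(x\mid c)=\Pr[x\in A\mid\pi,c],$$

$$I=\{x\in A:p_\pi(x\mid c)>2^tp_\pi(x)\}.$$

Call $\pi$ *terminal* if $\Pr[|I|<k\mid\pi]\ge1/2$. This property depends on $\pi$ alone. At a nonterminal history, the next message is $*$ if $|I|<k$, and a uniform element of $I$ otherwise. Stop at a terminal history or after $k$ messages.

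For each $x$, Markov's inequality shows that the concepts with $p_\pi(x\mid c)>2^tp_\pi(x)$ have probability at most $2^{-t}$ given $\pi$. After the message $x$, the posterior law of $c$ is supported on these concepts. Its relative entropy with respect to the previous law is therefore at least $t$.

Consequently, given any nonterminal history, the next message has mutual information at least $t/2$ with $c$. The entropy of $c$ is at most $d\lambda$. By the chain rule,

$$\Pr[\text{the final history is not terminal}]\le\frac{d\lambda}{kt/2}=\frac1{16}.$$

*Step 2: a cover at a terminal history.* For terminal $\pi$, apply (F4) to the distribution $p_\pi/m$ with $\varepsilon=2^{-t}d/(m+d)$. We obtain a subclass $\mathcal H_\pi$ with

$$\log|\mathcal H_\pi|\le d(t+\tau+5)\le d\lambda/2.$$

Choose $c'\in\mathcal H_\pi$ within distance $\varepsilon$ of $c$, as a function of $(\pi,c)$. Let $E=\{x\in A\setminus I:c'(x)\ne c(x)\}$. By the definition of $I$,

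$$\mathbb E\big[|E|\mid\pi,c\big]\le2^t\sum_{x:\,c'(x)\ne c(x)}p_\pi(x)\le2^tm\varepsilon\le d.$$

Given a terminal history, both $|I|<k$ and $|E|\le4d$ thus hold with probability at least $1/4$. Let $U$ be the set of points sent as messages, and let $B=U\cup I\cup E$. With probability at least $15/64$, the final history is terminal, $|B|\le260d$, and $c'=c$ on $A\setminus B$.

*Step 3: recovering the history from a set.* Take independent uniform linear orders $<_1,\dots,<_k$ of $\mathcal X$, independent of $(c,A)$. Realize the uniform choice at step $j$ as the $<_j$-least element $x_j$ of the current set $I_j$. The functions $p_\pi$ remain those of Step 1. They are not conditioned on the orders.

Given $(c,A)$ and the entire history, $<_j$ is uniform subject to $x_j$ being first in $I_j$. Each point of $U\setminus I_j$ then precedes $x_j$ with probability $1/(|I_j|+1)\le1/k$. Let $r_j$ count the points of $U$ that precede $x_j$ in $<_j$, with $r_j=0$ if no point is sent at step $j$. Since $|U|\le k$, we have $\mathbb Er_j\le1$. Hence $\sum_jr_j\le16k$ with probability at least $15/16$.

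The string $w$ marks $U$ inside $B$ and records, for each message, either $*$ or $r_j$ in unary. Together with the orders, $(B,w)$ determines $\pi$, and we set $\mathcal H(B,w)=\mathcal H_\pi$. Pairs that encode no terminal history receive the empty class. All requirements hold with probability at least $15/64-1/16>1/8$. Fixing suitable orders completes the proof. ∎

**Proposition 3.7:** *Let $d\ge\log N$ be an integer and let $\lambda\ge2$. Suppose that a class of VC dimension at most $d$ has an $(8d,2^{d\lambda})$-list system.*

*(i) It has a labelled scheme of size $O(d\sqrt\lambda)$.*

*(ii) If every list has VC dimension at most $d$, it has a labelled scheme of size $O(d\log\lambda)$.*

**Proof:** Put $L=\sqrt\lambda$ in (i), $L=\log\lambda$ in (ii), and $s=dL$. For a realizable sample $S$ of size $m$, write $\tau=\log(2+m/d)$ and $\sigma=\log(2+m/s)$. By Lemma 3.5, it suffices to describe $S$ with $O(s)$ examples and $O(s\sigma)$ bits. Recording $m$ costs $O(d)$ bits. The decoder always gives priority to the retained labels.

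*Case (1): $m\le s2^L$.* We use boosting (Freund, 1995), stopped early. Give each example weight one. In each round, take a subsample as in (F3) and the first concept consistent with it, in a fixed enumeration. Triple the weights of the examples that this concept misclassifies.

The total weight grows by a factor of at most $3/2$ per round. After $R=5\lceil\tau\rceil$ rounds, the majority vote therefore errs on at most $m(3/2)^R3^{-R/2}\le d$ examples. Keep these examples and the $R$ subsamples. This uses $O(d\tau)$ examples, and identifying the subsamples among them takes $O(d\tau\log2\tau)$ bits.

In this case $\tau=O(L)$ and $\tau\le\sigma+\log L$. Hence $\tau\log2\tau=O(L\sigma)$, and both bounds are met.

*Case (2): $m>s2^L$.* Now $\sigma\ge L$. Keep a sample $T\subseteq S$ for which some $c_0\in\mathcal H_T$ is consistent with $S$. In (i), naming $c_0$ costs $O(d\lambda)=O(sL)$ bits, which is enough.

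In (ii), let $A$ be the set of points of $S$. Apply Lemma 3.6 repeatedly, starting from $\mathcal H_T$ and $c_0$. Halve $\lambda$ each time, and stop when it is below $4(\tau+5)$. There are at most $L$ rounds. Round $j$ yields a set $B_j\subseteq A$, a string, and a concept $c_j$ in the new list that agrees with $c_{j-1}$ on $A\setminus B_j$.

Keep the examples of $S$ on all the $B_j$, and name the last concept in the last list with $O(d\tau)$ bits. That concept agrees with $S$ outside the retained points. We have kept $O(dL)$ examples. Identifying $T$ and the $B_j$ among them, and recording the strings, costs $O(dL\log2L)=O(s\sigma)$ bits. Finally, $d\tau\le d(\sigma+\log L)=O(s\sigma)$. ∎

**Theorem 3.8:** *For every discrete UGM with hidden variables, $\mathcal C$ has a labelled compression scheme, without order or side information, of size*

$$O\left(d\cdot\min\left\{\sqrt{\log2d},\ \log\Big(2+\frac{W\log(2|\kappa_G|)}{d}\Big)\right\}\right).$$

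**Proof:** By Lemma 2.1, $\log N\le d$ and $\rho\le2d$. Lemma 3.2(a) and Proposition 3.7(i) apply with $\lambda=O(\log2d)$ and give the first bound. The lists in Lemma 3.2(b) have VC dimension at most $d+1$. Proposition 3.7(ii), with $d+1$ in place of $d$, gives the second. ∎

**Example 3.9:** A latent class model with $r$ classes and $n\ge5$ binary observations has $W=2rn$ and $D=\min\{r(n+1),2^n\}-1$ (Catalisano et al., 2011). A binary restricted Boltzmann machine with $n$ observed and $h\ge1$ hidden units has $W=4nh$ and $D=\min\{nh+n+h,2^n-1\}$ (Montúfar & Morton, 2017).

In both families either $W=O(D)$, or $N=D+1$ and the whole sample can be kept. Hence all these models have labelled schemes of size $O(d\log\log(d+3))$.

**Remark 3.1:** Theorem 3.3, Corollary 3.4 and the first bound of Theorem 3.8 also hold for discrete Bayesian networks with hidden variables. Parametrize $P$ by the free entries of the positive conditional probability tables, and put $u=\theta_0P$ with an extra parameter $\theta_0>0$. This map has degree at most one in each parameter, and the model contains the positive product distributions. The proofs of Lemma 2.1(i), the first half of Lemma 2.1(ii) and Lemma 3.2(a) use nothing more.

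### 3.3. Optimal schemes for hidden Markov chains

A hidden Markov chain is the UGM whose graph is a path of $n$ hidden variables with $r$ states, each joined to its own binary observed variable. The tables may vary along the path. Our lower bound starts from the coin-weighing construction of Lindström (1965).

**Lemma 3.10:** *If $\nu=2^k$, the signs of the functions $v\mapsto\cos(2\pi\,a\cdot v)$, $a\in\mathbb R^\nu$, shatter at least $\frac14\nu\log\nu$ points of $\{0,1\}^\nu$. The shattering uses only nonzero values.*

**Proof:** Index coordinates by subsets of $\{1,\dots,k\}$, and define the linear forms

$$\chi_J(v)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}v_I.$$

For $J\ne\emptyset$ and $0\le i<\lceil|J|/2\rceil$, choose a family of $4^i$ subsets of $J$ whose sizes have the parity of $|J|$. Let $v^{J,i}_I=1$ exactly when $I\cap J$ belongs to this family. Then $\chi_J(v^{J,i})=4^i$, while $\chi_{J'}(v^{J,i})=0$ for $J'\not\subseteq J$.

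Take $a\cdot v=\sum_J\alpha_J\chi_J(v)$ with $\alpha_\emptyset=0$, and choose the $\alpha_J$ in order of increasing $|J|$. When $\alpha_J$ is chosen, $a\cdot v^{J,i}=4^i\alpha_J+\beta_i$ with $\beta_i$ already fixed. If $4^i\alpha_J$ ranges over an open interval of length $1/2$, then $4^{i+1}\alpha_J$ ranges over one of length 2. The latter contains a full half-period on which the next cosine has any prescribed strict sign. Nested intervals thus realize all prescribed signs.

In particular the points are distinct. Their number is at least $\sum_J|J|/2=k2^k/4$. ∎

**Theorem 3.11:** *Let $n$ be sufficiently large and $6\le r\le2^{\sqrt n}$. The class induced by the hidden Markov chain has $d=\Theta(nr^2\log n)$. The least size of a labelled compression scheme for it is $\Theta(d)$.*

**Proof:** Since $\rho\le W=O(nr^2)$ and $|\kappa_G|=2n-1$, Lemma 3.2(b) and (1) give $d=O(nr^2\log n)$.

For the lower bound, let $\ell$ be the largest integer with $6\cdot2^\ell\le r$. Consider a weighted automaton with states $\{0,1\}^\ell$, all of initial and final weight one. It reads $\lfloor n/2\rfloor$ letters from a four-letter alphabet.

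- A blank leaves the state unchanged.
- A letter $b\in\{0,1\}$ kills the path unless the first bit of the state is $b$. It then moves this bit to the end of the state.
- The letter $\#$ at time $t$ moves from state $i$ to each state $j$, with a complex weight $z_{t,\{i,j\}}$ of modulus one.

Reading the $\ell$-letter word $i$ preserves state $i$ and kills all others.

Let $\nu$ be the largest power of two with $(\nu+2)(\ell+1)\le n/2$. Then $\nu(\ell+1)=\Omega(n)$ and $\log\nu=\Omega(\log n)$. Given states $i\le j$, an offset $e\in\{0,\dots,\ell\}$ and $v\in\{0,1\}^\nu$, form a word as follows. Write $e$ blanks, then $i$, then $\nu$ blocks of length $\ell+1$, and pad with blanks. Block $g$ is blank if $v_g=0$. The other blocks are alternately $\#j$ and $\#i$, beginning with $\#j$.

Exactly one path survives, and its weight is

$$\prod_{g:\,v_g=1}z_{e+g(\ell+1),\{i,j\}}.$$

Different choices of $(e,\{i,j\})$ involve disjoint sets of weights. By Lemma 3.10, the signs of the real parts shatter at least

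$$(\ell+1)\cdot\frac{4^\ell}2\cdot\frac{\nu\log\nu}4=\Omega(nr^2\log n)$$

words.

We now simulate the automaton by the chain. Encode each letter by two observed bits, ignoring the last bit if $n$ is odd. A hidden state stores the automaton state, the current observed bit and a counter in $\mathbb Z_3$, so $6\cdot2^\ell$ states suffice. Unused states get weight zero. The tables on the leaf edges force the stored bit to equal the observation. Every second transition sees both bits of a letter and performs the move. The other transitions preserve the automaton state and the counter.

Write each complex weight as $a_0+a_1\omega+a_2\omega^2$, where $\omega$ is a primitive cube root of unity and $a_0,a_1,a_2\ge0$. The corresponding move adds $c$ to the counter with weight $a_c$. Start the counter at zero, and let $u^{(c)}$ be the total weight of the paths ending with counter $c$. The real part of the automaton's output is

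$$u^{(0)}-\tfrac12\big(u^{(1)}+u^{(2)}\big).$$

This equals $u(\theta)-u(\theta')$ for nonnegative $\theta,\theta'$. A small perturbation makes the parameters positive and preserves the strict signs. By Lemma 2.1(ii), $d=\Omega(nr^2\log n)$.

Now $W\log(2|\kappa_G|)=O(d)$, so Theorem 3.8 gives a scheme of size $O(d)$. Every labelled scheme for a class of VC dimension $d$ has size at least $d/5$ (Floyd & Warmuth, 1995). ∎

**Remark 3.2:** For $r=6$ we have $n\le D\le W=O(n)$, and so $d=\Theta(D\log D)$. An ordered scheme of size $k$ must satisfy $(2d+1)^k\ge2^d$, which here gives $k=\Omega(D)$. Both upper bounds of Theorem 3.3 are therefore optimal in terms of $D$, up to constant factors.

The same simulation realizes $\prod_tz_t^{x_t}$ with $z_t=\pm1$, so this class contains the sign patterns of all parity characters. Representing these by homogeneous halfspaces requires dimension at least $2^{n/2}$ (Forster, 2002).

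## 4. Conclusion and discussion

The effective dimension of a discrete graphical model determines the VC dimension of its classifiers up to a logarithmic factor, whatever the hidden structure, and that factor can occur. The ordered form of the sample compression conjecture holds for all these models.

We have not proved the unordered form for every model. It holds for the chains of Theorem 3.11. The remaining factor is $O(\log\log d)$ for the models of Example 3.9 and $O(\sqrt{\log d})$ in general. By Proposition 3.7, the factor $O(\log\log d)$ would hold for all models if the lists of Lemma 3.2(a) could be chosen inside $\mathcal C$. We also do not know whether schemes of these sizes can be made proper.
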